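\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dins}{D^{\mathrm{ins}}}
\newcommand{\kint}{\kappa_{\mathrm{int}}}

\title{Sharp distribution-free bounds on score fluctuations in isolation trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Average the depth of a query in a complete one-dimensional isolation tree over the cuts and over all size-\(m\) subsets of a pool of \(N\) observations. Jain, Seth and Tomar proved that the variance has order \(m/N\) for a positive Lipschitz density on a compact interval. We show that no atomless law on the line does better. For all but an arbitrarily small fraction of queries and query pairs, depths and depth differences fluctuate by at least a multiple of \(\sqrt{m/N}\), with constants independent of the law. Every density attains this rate at almost every pair, with the same leading constant and with no condition on smoothness, support or tails. Its limiting mean contains a Marcinkiewicz integral over the gaps of the support. For singular laws the variance can be much larger. It is always \(o(m^2/N)\) on average over queries, and we construct laws showing that this cannot be improved. Depth differences therefore concentrate under every density exactly when \(m=o(N)\), and under every atomless law exactly when \(m=O(\sqrt N)\).
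\end{abstract}

\section{Introduction}

An isolation forest ranks queries by their average depth in random trees grown on subsamples \citep{liu2008}. For complete trees on the line, \citet{zheng2026} express the cut-averaged depth through the sample spacings. \citet{jain2026} use these expressions to find the additive constant in the mean, and they prove that subsamples of size \(m\) from a pool of size \(N\) leave variance of order \(m/N\). Their variance theorem assumes a positive Lipschitz density on a compact interval, so that the sample near the query resembles a homogeneous Poisson process. We ask how much of this survives for an arbitrary atomless law, and whether some law allows a better rate. Cuts are uniform in the original coordinate, so a quantile transformation does not reduce the question to uniform data.

Known variance lower bounds for regression forests draw on response noise and on bounds for the design density \citep{lin2006,wager2018}. Here there is no response and there may be no density. An added observation can also either raise or lower a held-out depth, and these effects could cancel in the mean. The closest distribution-free results we know concern PATRICIA trees. \citet{devroye2005} proves concentration inequalities for them under general laws. \citet{addario2024} show that their height is sublinear under every atomless law and can exceed any given sublinear rate. Theorem~\ref{thm:worst} is an analogue of that pair of statements for score fluctuations.

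\begin{itemize}
\item Theorem~\ref{thm:lower} gives a lower bound of order \(\sqrt{m/N}\), in probability, that is uniform over all atomless laws.
\item Theorem~\ref{thm:density} extends the interior mean formula and variance constant of \citet{jain2026} to arbitrary densities, almost everywhere.
\item Theorem~\ref{thm:worst} determines how large the fluctuations can be, and Corollary~\ref{cor:thresholds} gives the two resulting thresholds for the subsample size.
\end{itemize}

\section{Notation and insertion identities}
\label{sec:model}

The isolation tree of a finite set \(S\subset\R\) splits each node uniformly between its extreme points until all leaves are singletons. Write \(D(x;S)\) for the expected number of cuts on the path of \(x\). The \emph{gaps} of \(S\) are the components of \(\R\setminus S\), including the two unbounded ones. The \emph{anchors} of \(x\notin S\) are the finite endpoints of its gap. We use two facts from Theorems 3.5 and A.2 of \citet{zheng2026}. First, if \(d_1^\pm<d_2^\pm<\cdots\) are the distances from \(z\in S\) to the other points on its right and left, then
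\begin{equation}
 D(z;S)=\sum_\pm\sum_j\frac{d_j^\pm-d_{j-1}^\pm}{d_j^\pm},\qquad d_0^\pm=0.
 \label{eq:leaf}
\end{equation}
Second, \(D(\cdot;S)\) is continuous, affine on bounded gaps and constant on unbounded gaps.

Following \citet{jain2026}, for an increasing list \(V\) of positive numbers and \(0\le g\le\infty\) put
\[
 Q(V,g)=\sum_j(V_j-V_{j-1})\Bigl(\frac1{V_j}-\frac1{V_j+g}\Bigr),\qquad V_0=0.
\]
This is nondecreasing and concave in \(g\), and it vanishes at \(g=0\). Each term is in \([0,1]\). The terms after the \(n\)th sum to at most \(\int_{V_n}^\infty gv^{-2}\,dv=g/V_n\).

For a gap \(G\) of length \(g\), let \(V^+\) list the distances from its right endpoint to the points farther right, and define \(V^-\) symmetrically. Either list may be empty. The \emph{weight} of the gap is \(B(G)=Q(V^-,g)+Q(V^+,g)\). Put \(\Dins(x;S)=D(x;S\cup\{x\})\) and \(\iota=\Dins-D\). If \(x\) lies in a bounded gap at distances \(d_1^\pm\) from its endpoints, then \eqref{eq:leaf} and interpolation give
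\begin{equation}
 \iota(x;S)=1-\sum_\pm\Bigl[Q(V^\pm,d_1^\pm)-\frac{d_1^\pm}{g}\,Q(V^\pm,g)\Bigr].
 \label{eq:iota}
\end{equation}
In an unbounded gap, \(\iota=1-Q(V,d_1)\), where \(V\) and \(d_1\) refer to the side that contains \(S\).

\begin{lemma}
\label{lem:force}
For \(y\notin S\) let \(\Delta_x(y)=D(x;S\cup\{y\})-D(x;S)\). If \(z\in S\), \(z<y\) and \(y\) lies in the gap \((y_-,y_+)\), then
\begin{equation}
 \Delta_z(y)=\frac{y-y_-}{y-z}\cdot\frac{y_+-y}{y_+-z}\in[0,1],
 \label{eq:increment}
\end{equation}
where the second factor is one if \(y_+=\infty\). The case \(z>y\) is symmetric. If \(x\) and \(y\) lie in different gaps, \(\Delta_x(y)\) is a convex combination of the increments at the anchors of \(x\). If they lie in the same gap \(G\), then \(-B(G)\le\Delta_x(y)\le1\).
\end{lemma}

\begin{proof}
Insertion replaces one summand of \eqref{eq:leaf} by two, or appends a summand when \(y_+=\infty\). Subtraction gives \eqref{eq:increment}. A point in another gap changes neither the anchors of \(x\) nor their interpolation weights. In a common gap, \(\Delta_x(y)\) is a convex combination of \(\Delta_y(y)=\iota(y;S)\) and the increment at an endpoint. By concavity each bracket in \eqref{eq:iota} lies in \([0,Q(V^\pm,g)]\), so \(1-B(G)\le\iota\le1\). These bounds also hold in an unbounded gap.
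\end{proof}

A single weight can be of order \(|S|\). The average weight is bounded, however the points are spaced.

\begin{lemma}
\label{lem:weights}
The weights of the gaps of an \(n\)-point set sum to at most \(2n\). For \(1\le t<n\), delete a run of \(t\) consecutive points and take the weight, in the reduced set, of the gap so created. The sum of these weights over all runs is at most \(2(t+1)n\).
\end{lemma}

\begin{proof}
We treat the first claim as the case \(t=0\). Order the points as \(z_1<\cdots<z_n\), with \(z_j=-\infty\) for \(j\le0\). For \(j<s\le n\) put \(c_{s,j}=(z_s-z_{s-1})/(z_s-z_j)\in[0,1]\), taken as zero when \(j\le0\). The right-hand part of the weight of the gap \((z_{j-t-1},z_j)\) is \(\sum_{s>j}(c_{s,j}-c_{s,j-t-1})\). For fixed \(s\), the sum over \(j\) telescopes to at most \(t+1\) terms \(c_{s,j}\). The right-hand parts thus total at most \((t+1)n\), and so do the left-hand parts.
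\end{proof}

Throughout, \(P\) is an atomless law on \(\R\) with distribution function \(F\) and quantile function \(q\), which is strictly increasing. We take \(X_i=q(\xi_i)\) for iid uniform variables \(\xi_i\) on \((0,1)\), and write \(S_m=\{X_1,\ldots,X_m\}\). For \(N\ge m\ge2\) the score and its mean are
\[
 U_{N,m}(x)=\binom Nm^{-1}\sum_{S\subseteq S_N,\ |S|=m}D(x;S),\qquad \mu_m(x)=\E D(x;S_m).
\]
A \emph{contrast} is a difference \(U_{N,m}(x)-U_{N,m}(x')\). Any \(U\)-statistic of \(N\) iid observations with a symmetric kernel \(h\) of order \(m\) satisfies \citep{hoeffding1948}
\begin{equation}
 \Var(U)\le\frac mN\Var(h).
 \label{eq:hoeffding}
\end{equation}

\section{A lower bound for every atomless law}
\label{sec:lower}

\begin{theorem}
\label{thm:lower}
For each \(\varepsilon>0\) there are \(c>0\) and \(m_0\) with the following property. For every atomless \(P\) and every \(m\ge m_0\), there are a set of queries \(x\) of \(P\)-measure at least \(1-\varepsilon\) and a set of pairs \((x,x')\) of \(P\otimes P\)-measure at least \(1-\varepsilon\) on which \(Z=U_{N,m}(x)\) and \(Z=U_{N,m}(x)-U_{N,m}(x')\), respectively, satisfy
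\begin{equation}
 \inf_{a\in\R}\Pr\bigl(|Z-a|>c\sqrt{m/N}\bigr)\ge c\qquad\text{for all }N\ge m.
 \label{eq:lower}
\end{equation}
In particular \(\Var(Z)\ge c^3m/N\) on these sets.
\end{theorem}

The proof finds two sets of mass \(1/m\) on which an added observation has different mean effects. Put \(q_i=q(i/m)\), with \(q_0=-\infty\) and \(q_m=\infty\). \emph{Cell} \(i\) is the interval from \(q_{i-1}\) to \(q_i\). It has mass \(1/m\) and length \(\ell_i\), about which we assume nothing. In this section \(\Delta_x(y)\) is computed from \(S_{m-1}\) unless another set is named, and \(\psi_x(y)=\E\Delta_x(y)\).

\subsection{A nearby cell with positive influence}

For a union \(J\) of consecutive cells, let \(B_J(S)\) be the weight of the gap containing \(J\) if \(S\cap J=\emptyset\), and zero otherwise. Write \(\#J\) for the number of cells in \(J\).

\begin{lemma}
\label{lem:empty}
For \(n\in\{m-1,m\}\) and \(1\le t\le m\),
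\[
 \sum_{\#J=t}\E B_J(S_n)\le22\,t^3e^{-t}m.
\]
\end{lemma}

\begin{proof}
Draw \(n+t\) observations. Summing over the choice of those that fall in \(J\) gives
\[
 \E\bigl[B_J(S_{n+t}\setminus J)\,\one\{|S_{n+t}\cap J|=t\}\bigr]
 =\binom{n+t}{t}\Bigl(\frac tm\Bigr)^t\E B_J(S_n)\ge\frac{t^t}{t!}\,\E B_J(S_n).
\]
On the indicated event \(S_{n+t}\cap J\) is a run of \(t\) consecutive points, and a given run lies in at most \(t\) of the intervals \(J\). By Lemma~\ref{lem:weights}, the left side summed over \(J\) is at most \(2t(t+1)(n+t)\le8t^2m\). Now use \(t!\le e\,t^{t+1}e^{-t}\).
\end{proof}

An added point can lower the depth only if the whole interval between it and the query is empty. We now find a location where a much smaller empty mass already forces an increase.

\begin{lemma}
\label{lem:positive}
Fix an integer \(L\ge100\) and put \(\alpha=e^{-L^2}/(4L^4)\). If \(m\) is large enough in terms of \(L\), then for all but \(200m/L\) indices \(i\) there is a cell \(W_i\), with index within \(L^2\) of \(i\), such that \(\psi_x(y)\ge\alpha\) for all \(x\) in cell \(i\) and all \(y\in W_i\).
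\end{lemma}

\begin{proof}
Divide cells \(2,\ldots,m-1\) into windows of \(L^2\) consecutive cells, with fewer than \(L^2\) left over. Divide each window into \(L\) groups of \(L\) consecutive cells. The value of a group is the length of its longest cell. Form the Cartesian tree of each window \citep{vuillemin1980}: its root is a group of largest value, and its subtrees are built recursively from the groups on either side. An ancestor of a group then has the largest value among all groups from one to the other, inclusive. At most \(127\) groups per window have fewer than seven proper ancestors. Discard their cells, the first and last cell of every group, and all cells outside the windows.

Also discard each cell adjacent to an interval \(J\) with \(t=\#J\le L^2\) and \(\E B_J(S_{m-1})>L^9e^{-t}\). By Lemma~\ref{lem:empty} there are at most \(\sum_{t\le L^2}22t^3m/L^9\le22m/L\) such intervals. In total we discard at most \((127+2+44)m/L+L^2+2\) cells, which is at most \(200m/L\) for large \(m\).

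The group of a remaining cell \(i\) has four ancestors on one side, say the right. Let \(j\) and \(k\) index longest cells in the second and fourth nearest of these. Then \(j-i>L\) and \(k-j>L\). Cell \(j\) is longest among cells \(i-1,\ldots,j\), and cell \(k\) is longest among cells \(i-1,\ldots,k\). All of them lie in one window, so
\begin{equation}
 \frac{\ell_j}{q_j-q_{i-2}}\ge L^{-2},\qquad \frac{\ell_k}{q_k-q_{i-2}}\ge L^{-2}.
 \label{eq:long}
\end{equation}

Let \(W_i\) be cell \(k-1\), and fix \(x\) in cell \(i\) and \(y\in W_i\). Consider the event that cells \(i-1\) and \(i+1\) are occupied while the \(s=k-j+1\) cells \(j,\ldots,k\) are empty. Its probability depends only on \(m\) and \(s\le L^2\), and tends to \((1-e^{-1})^2e^{-s}\). It is therefore at least \(e^{-s}/3\) for large \(m\). On this event both anchors \(z\) of \(x\) lie in \([q_{i-2},q_{i+1}]\), while \(y_-\le q_{j-1}\) and \(y_+\ge q_k\). Since \(q_j\le y\le q_{k-1}\),
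\[
 \frac{y-y_-}{y-z}\ge\frac{y-q_{j-1}}{y-q_{i-2}}\ge\frac{\ell_j}{q_j-q_{i-2}},\qquad
 \frac{y_+-y}{y_+-z}\ge1-\frac{q_{k-1}-z}{q_k-z}\ge\frac{\ell_k}{q_k-q_{i-2}}.
\]
Lemma~\ref{lem:force} and \eqref{eq:long} give \(\Delta_x(y)\ge L^{-4}\) on the event.

Let \(J\) consist of cells \(i+1,\ldots,k-2\), so that \(\#J=s+(j-i-3)\ge s+L-2\). A gap containing both \(x\) and \(y\) contains \(J\). Hence \(\Delta_x(y)\ge-B_J(S_{m-1})\) in every case. Since cell \(i\) was not discarded,
\[
 \psi_x(y)\ge e^{-s}\bigl(\tfrac13L^{-4}-L^9e^{2-L}\bigr)\ge\alpha.\qedhere
\]
\end{proof}

\subsection{Distant cells with small influence}

Keep \(L\) and \(\alpha\) fixed. Put \(\theta=\alpha/16\), and choose an even integer \(R\ge2L^2\) with \(2e^{-R/4}\le\theta\). We consider only indices \(R+2\le i\le m-R-1\). Let \(\mathcal N_i\) be the union of cells \(i-R,\ldots,i+R\), which has finite length \(|\mathcal N_i|\). Say that \(i'\) \emph{ignores} \(i\) if \(|\mathcal N_i|\le\theta\dist(\mathcal N_i,\mathcal N_{i'})\).

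\begin{lemma}
\label{lem:ignore}
If \(i'\) ignores \(i\), then \(\psi_{x'}(y)\le\alpha/8\) for \(x'\) in cell \(i'\) and \(y\) in any cell with index within \(L^2\) of \(i\). There are \(O(m)\) pairs of indices in which neither ignores the other. All but \(O(\sqrt m)\) indices ignore more than \(5\sqrt m\) others. The implied constants depend only on \(L\).
\end{lemma}

\begin{proof}
Suppose \(i<i'\). With probability at least \(1-2(1-R/(2m))^{m-1}\ge1-\theta\), there is an observation in the last \(R/2\) cells of \(\mathcal N_i\) and another in the first \(R\) cells of \(\mathcal N_{i'}\). Then \(y_+\in\mathcal N_i\), and no anchor \(z\) of \(x'\) lies to the left of \(\mathcal N_{i'}\). The reflected form of \eqref{eq:increment} gives \(\Delta_z(y)\le(y_+-y)/(z-y)\le\theta\). Off this event \(\Delta_{x'}(y)\le1\). Thus \(\psi_{x'}(y)\le2\theta\).

Charge a pair in which neither index ignores the other to an index \(i\) of the pair with the smaller \(|\mathcal N_i|\). The partner's interval has length at least \(|\mathcal N_i|\) and meets the interval of length \((1+2/\theta)|\mathcal N_i|\) concentric with \(\mathcal N_i\). Indices congruent modulo \(2R+1\) have nonoverlapping intervals. Hence each index is charged at most \(M=(2R+1)(3+2/\theta)\) times. If each of \(n\) indices ignores at most \(5\sqrt m\) others, counting the pairs among them gives \(\binom n2\le Mn+5\sqrt m\,n\). So \(n=O(\sqrt m)\).
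\end{proof}

\subsection{From influence to fluctuations}

The last step compares two slightly different laws for the pool, in the spirit of the perturbation method of \citet{chatterjee2019}. Clipping the statistic removes the need for moment bounds. We write \([t]_+=\max(t,0)\).

\begin{lemma}
\label{lem:clip}
Let \(Z\) be a bounded symmetric function of \(X_1,\ldots,X_N\), and let \(Z(y)\) be its value when \(X_1\) is replaced by \(y\). Let \(W,W'\) be disjoint sets of mass \(1/m\), where \(m\le N\). Independently of the pool, draw \(Y\) and \(Y'\) from \(P\) conditioned on \(W\) and on \(W'\). Suppose that \(A=(N/m)(Z(Y)-Z(Y'))\) satisfies \(\E A\ge\alpha/2\) and \(\E[A-2]_+\le\alpha/16\). Then for every \(a\in\R\),
\[
 \Pr\bigl(|Z-a|>\tfrac18\alpha\sqrt{m/N}\bigr)\ge\alpha^2/512.
\]
\end{lemma}

\begin{proof}
Put \(\tau=\frac18\alpha\sqrt{m/N}\) and \(p=\Pr(|Z-a|>\tau)\). Let \(\rho=(m/N)\sum_{i\le N}\one_W(X_i)\), and define \(\rho'\) from \(W'\). By symmetry, \(\E\phi(Z(Y))=\E[\rho\,\phi(Z)]\) for bounded measurable \(\phi\), and likewise for \(Y'\). Direct calculation gives \(\E\rho^2=\E\rho'^2\le2\) and \(\E(\rho-\rho')^2=2m/N\). By Cauchy--Schwarz, the event \(\mathcal B\) that \(Z(Y)\) or \(Z(Y')\) is farther than \(\tau\) from \(a\) has probability at most \(2\sqrt{2p}\).

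Take \(\phi(z)=\max(-\tau,\min(\tau,z-a))\). This function is nondecreasing and 1-Lipschitz, so
\[
 \phi(Z(Y))-\phi(Z(Y'))\ge\frac mN\bigl(A-[A]_+\one_{\mathcal B}\bigr).
\]
The left side has mean \(\E[(\rho-\rho')\phi(Z)]\le\tau\sqrt{2m/N}\le\frac3{16}\alpha m/N\). The right side has mean at least \((m/N)(\frac7{16}\alpha-4\sqrt{2p})\). Therefore \(\sqrt{2p}\ge\alpha/16\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take \(L\ge\max(100,800/\varepsilon)\). Call an index good if it has a cell \(W_i\) as in Lemma~\ref{lem:positive} and ignores more than \(5\sqrt m\) indices. Call a pair \((i,i')\) good if both indices are good, \(|i-i'|>2\sqrt m\), and one ignores the other. By Lemmas~\ref{lem:positive} and \ref{lem:ignore}, the fractions of indices and of pairs that are not good are at most \(400/L+O(m^{-1/2})\). This is at most \(\varepsilon\) for large \(m\).

Let \(x,x'\) lie in the cells of a good pair. Exchanging them only changes the sign of the contrast, so assume that \(i'\) ignores \(i\). Put \(W=W_i\). Let \(W'\) be a cell whose index is ignored by \(i\) and differs from both \(i\) and \(i'\) by more than \(\sqrt m\). The latter condition excludes at most \(4\sqrt m+2\) indices, so \(W'\) exists. For large \(m\) it differs from \(W\), and the index of \(W\) differs from \(i'\) by more than \(\sqrt m\).

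Suppose the cell indices of a query and an added point differ by more than \(\sqrt m\). The increment is at least \(-m\), and it is nonnegative unless all cells between them are empty. Its negative part has mean at most \(m(1-(\sqrt m-1)/m)^{m-1}\), which is at most \(\alpha/32\) for large \(m\).

A fraction \(m/N\) of the subsets in the score contain \(X_1\). The variable \(A\) of Lemma~\ref{lem:clip} is thus the average, over the \((m-1)\)-subsets of \(\{X_2,\ldots,X_N\}\), of
\[
 \Delta_x(Y)-\Delta_{x'}(Y)-\Delta_x(Y')+\Delta_{x'}(Y').
\]
Its mean is at least \(\alpha-\alpha/8-\alpha/8-\alpha/32\ge\alpha/2\). The first and last increments are at most one. Hence \([A-2]_+\) is at most the average of the negative parts of \(\Delta_{x'}(Y)\) and \(\Delta_x(Y')\) added together, and \(\E[A-2]_+\le\alpha/16\). Lemma~\ref{lem:clip} gives \eqref{eq:lower} with \(c=\alpha^2/512\). For a single query in a good cell, omit every term and condition involving \(x'\). All requirements on \(m\) depend only on \(L\).
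\end{proof}

\section{Means and variances for arbitrary densities}
\label{sec:density}

Let \(K\) be the support of \(P\), and let \(f=F'\) where the derivative exists. Thus \(f\) is a density of the absolutely continuous part of \(P\), and a singular part is allowed. For a closed set \(A\) and \(t\ne x\), let \(t_A\) be the first point of \(A\) at or beyond \(t\) as seen from \(x\). Define
\[
 v_A(x,t)=\frac1{|t-x|}-\frac1{|t_A-x|},
\]
with the second term zero if there is no such point. This is nonnegative, vanishes for \(t\in A\), and decreases as \(A\) grows.

We need only the uniform case of Theorems 1 and 3 of \citet{jain2026}. For uniform data on \([0,1]\) and fixed \(u\in(0,1)\), it states that
\begin{equation}
 \mu_m(u)=2\log m+2\gamma-\tfrac12+\log(u(1-u))+o(1),
 \label{eq:uniform}
\end{equation}
where \(\gamma\) is Euler's constant. It also states that the score at \(u\), and the contrast of two distinct interior queries, have variance \(\asymp m/N\) for large \(m\) and all \(N\ge m\). When \(m\to\infty\) and \(m/N\to0\), these variances divided by \(m/N\) tend to \(\kint\) and \(2\kint\), for a constant \(\kint\approx0.4548\).

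\begin{theorem}
\label{thm:density}
For every atomless \(P\) there is a set \(\mathcal R\), of full Lebesgue measure in \(\{0<f<\infty\}\), such that for distinct \(x,x'\in\mathcal R\),
\begin{equation}
 \mu_m(x)-\mu_m(x')\longrightarrow2\log\frac{f(x)}{f(x')}-\int_\R\bigl[v_K(x,t)-v_K(x',t)\bigr]\,dt.
 \label{eq:contrastmean}
\end{equation}
The integral converges absolutely. The contrast has variance \(\asymp m/N\) for large \(m\) and all \(N\ge m\). The ratio tends to \(2\kint\) when \(m\to\infty\) and \(m/N\to0\).

If \(K\) is compact with extreme points \(a<b\), the same variance statements hold for \(U_{N,m}(x)\) with constant \(\kint\), and
\begin{equation}
 \mu_m(x)=2\log m+2\gamma-\tfrac12+\log\bigl(f(x)^2(x-a)(b-x)\bigr)-\int_a^bv_K(x,t)\,dt+o(1).
 \label{eq:mean}
\end{equation}
\end{theorem}

\subsection{Spacings near almost every query}

Gaps and regions of very low density may accumulate at every point of the support. We control them by the classical argument for the Marcinkiewicz integral \citep[Chapter I, Section 2.3]{stein1970}, applied to the quantile function. The set \(\mathcal R\) consists of the points covered by the next lemma.

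\begin{lemma}
\label{lem:regular}
For almost every \(x\) with \(0<f(x)<\infty\), the point \(u=F(x)\) satisfies \(q(u)=x\) and \(q'(u)=1/f(x)\), and the following holds. There are \(C<\infty\) and a function \(\omega(\delta)\to0\) as \(\delta\downarrow0\) such that, for small \(\delta\) and all \(u<s_0<\cdots<s_n\le u+\delta\),
\[
 \sum_{j=1}^na_j^2\le C\sum_{j=1}^nb_j^2+\omega(\delta),\qquad
 a_j=\log\frac{q(s_j)-x}{q(s_{j-1})-x},\quad b_j=\log\frac{s_j-u}{s_{j-1}-u}.
\]
The reflected statement holds to the left of \(u\).
\end{lemma}

\begin{proof}
The first assertions follow by inverting \(F\) at a point of positive derivative. For an integer \(M\ge5\), let \(E_M\) be the set of \(w\in[2/M,1-2/M]\) such that \(|q(s)-q(w)|\le M|s-w|\) whenever \(|s-w|<1/M\). These sets are closed, and their union contains every point where \(q\) has a finite derivative. Let \(I\) range over the components of \((0,1)\setminus E_M\). Then
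\[
 \int_{E_M}\sum_I\frac{|I|^2}{(\dist(w,I)+|I|)^2}\,dw\le\sum_I2|I|\le2.
\]
Almost every \(w\in E_M\) therefore has a finite sum and is not an endpoint of any \(I\). For such \(w\), the ratios \(|I|/\dist(w,I)\) are finite and tend to zero, so they too are square summable. The exceptional points \(w\), over all \(M\), form a null set. Its preimage under \(F\) is \(P\)-null, hence Lebesgue-null within \(\{f>0\}\).

Fix a nonexceptional \(u\in E_M\). Take \(\delta<1/M\) so small that \(q(s)-x\ge(s-u)/(2f(x))\) on \((u,u+\delta]\), and put \(C_1=\max(1,2Mf(x))\). If \([s_{j-1},s_j]\) meets \(E_M\), then \(q(s_j)-q(s_{j-1})\le M(s_j-s_{j-1})\). Bernoulli's inequality gives
\[
 a_j\le\log\Bigl(1+C_1\frac{s_j-s_{j-1}}{s_{j-1}-u}\Bigr)\le C_1b_j.
\]
Each other interval lies in a component \(I\) with \(\dist(u,I)\le\delta\). The left endpoint of \(I\) is in \(E_M\), so \(q\) increases by at most \(M|I|\) on \(I\cap(u,u+\delta]\). The terms \(a_j\) belonging to \(I\) thus sum to at most \(C_1|I|/\dist(u,I)\). We may take \(C=C_1^2\) and
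\[
 \omega(\delta)=C_1^2\sum_{I:\ \dist(u,I)\le\delta}\frac{|I|^2}{\dist(u,I)^2}.\qedhere
\]
\end{proof}

\subsection{Coupling with the uniform sample}

Fix \(x\in\mathcal R\) and an integer \(r\ge2\). Take \(\delta<\min(u,1-u)\) small enough for Lemma~\ref{lem:regular} and for
\begin{equation}
 \frac1{2f(x)}\le\frac{q(s)-x}{s-u}\le\frac2{f(x)},\qquad0<|s-u|\le\delta.
 \label{eq:ratio}
\end{equation}
Put \(O=(q(u-\delta/2),q(u+\delta/2))\). Let \(\Omega\) be the event that, on each side of \(u\), at least \(r\) of \(\xi_1,\ldots,\xi_m\) are within \(\delta/2\) of \(u\) and at least one is at a distance between \(\delta/2\) and \(\delta\). Its complement has exponentially small probability. Let \(G\) be the gap of \(S_m\) containing \(x\). Write \(d_j^\pm\) for the ordered distances from \(x\) to the \(X_i\), and \(e_j^\pm\) for those from \(u\) to the \(\xi_i\).

A gap with near and far distances \(d_{j-1}\) and \(d_j\) contributes \(h(\log(d_j/d_{j-1}))\) to \(\int v_{S_m}(x,t)\,dt\), where \(h(a)=a-1+e^{-a}\). On \([0,\infty)\) this function is 1-Lipschitz, and \(0\le h(a)\le a^2/2\). On \(\Omega\), for any \(T\ge\max_{i\le m}|X_i-x|\), formula \eqref{eq:leaf} for \(\Dins\) now gives
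\begin{align}
 D(x;S_m)&=2+2\log T-\Lambda(x)-\int_{(x-T,x+T)\setminus O}v_{S_m}(x,t)\,dt,\label{eq:split}\\
 \Lambda(x)&=\iota(x;S_m)+\log(d_1^-d_1^+)+\int_{O\setminus G}v_{S_m}(x,t)\,dt.\notag
\end{align}
A superscript \(\circ\) marks the same quantities for the uniform sample \(\xi_1,\ldots,\xi_m\) and the query \(u\).

\begin{lemma}
\label{lem:local}
For a constant \(C\) independent of \(r\) and \(\delta\),
\[
 \limsup_{m\to\infty}\bigl\|\bigl(\Lambda(x)-\Lambda^\circ(u)+2\log f(x)\bigr)\one_\Omega\bigr\|_2\le C\bigl(r^{-1}+\omega(\delta)\bigr).
\]
Moreover \(\int_Ov_K(x,t)\,dt<\infty\).
\end{lemma}

\begin{proof}
For fixed \(j\), the ratio \(d_j^\pm/e_j^\pm\) tends to \(1/f(x)\) in probability. On \(\Omega\) it obeys the bounds \eqref{eq:ratio} when \(j\le r\). By bounded convergence, the logarithmic terms of \(\Lambda\) and \(\Lambda^\circ\) differ by \(-2\log f(x)+o(1)\) in \(L^2\) on \(\Omega\). In the same way, the integrals over the gaps numbered \(2,\ldots,r\) differ by \(o(1)\).

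Put \(b_j^\pm=\log(e_j^\pm/e_{j-1}^\pm)\). On \(\Omega\), every gap meeting \(O\) has both endpoints within \(\delta\) of \(u\) on the probability scale. By Lemma~\ref{lem:regular}, the rest of either integral lies between zero and \(C\sum_\pm\sum_{j>r}(b_j^\pm)^2+\omega(\delta)\). Given the number of points on a side, \(e_{j-1}^\pm/e_j^\pm\) has law \(\operatorname{Beta}(j-1,1)\), so \((j-1)b_j^\pm\) is a unit exponential. By Minkowski's inequality the bound has \(L^2\) norm at most \(C/r+\omega(\delta)\). Since \(v_K\le v_{S_m}\) and \(d_r^\pm\to0\) almost surely, Fatou's lemma also gives the last assertion.

It remains to compare \(\iota\) and \(\iota^\circ\). Keeping \(n\) terms of each \(Q\) in \eqref{eq:iota} causes an error of at most \(2g/V_n^-+2g/V_n^+\). This error bound and the truncated expression are continuous, scale-invariant functions of the first \(n+1\) distances on each side. The variables \(me_j^\pm\) converge jointly in law to the arrivals of two independent unit Poisson processes, and \(mf(x)d_j^\pm-me_j^\pm\to0\) in probability. The two truncated expressions therefore differ by \(o(1)\) in probability. Both error bounds converge in law to a variable that tends to zero as \(n\to\infty\). Hence \(\iota-\iota^\circ\to0\) in probability.

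For uniform integrability, apply the tail bound for \(Q\) at the first \(V_j>g\). This gives \(Q(V,g)\le2+\#\{j:V_j\le g\}\), so \(|\iota|\le5+\#\{i:|X_i-x|\le2g\}\). On \(\Omega\) we have \(g\le2g^\circ/f(x)\). Also \(|F(t)-u|\le C|t-x|\) for all \(t\), since \(F\) is bounded and differentiable at \(x\). Thus both \(|\iota|\) and \(|\iota^\circ|\) are at most \(5+\#\{i:|\xi_i-u|\le Cg^\circ\}\) on \(\Omega\). Given the two uniform anchors, the other \(m-2\) points are iid uniform outside their gap. When \(g^\circ\le1/2\), as on \(\Omega\), the count is therefore at most two plus a binomial variable of mean \(O(mg^\circ)\). The variable \(mg^\circ\) has uniformly exponential tails. The fourth moments are bounded, and \((\iota-\iota^\circ)\one_\Omega\to0\) in \(L^2\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
Use the same \(r\) and \(\delta\) at both queries, and mark the objects at \(x'\) by primes. Subtract the two instances of \eqref{eq:split} and let \(T\to\infty\). On \(\Omega\cap\Omega'\), the kernel \(H_m=D(x;S_m)-D(x';S_m)\) equals \(\Lambda(x')-\Lambda(x)-\Phi_\delta(S_m)\), where
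\[
 \Phi_\delta(A)=\int_\R\bigl[v_A(x,t)\one\{t\notin O\}-v_A(x',t)\one\{t\notin O'\}\bigr]\,dt.
\]
The integrand is bounded uniformly in \(A\). Outside an interval containing \(O\cup O'\), both queries see the same point \(t_A\), and the integrand has modulus at most \(2|x-x'|/(|t-x||t-x'|)\). Almost surely the sample sequence is dense in \(K\). Then \(v_{S_m}\to v_K\) except possibly at the countably many endpoints of gaps of \(K\). Dominated convergence gives \(\Phi_\delta(S_m)\to\Phi_\delta(K)\) almost surely and in \(L^2\). By the last assertion of Lemma~\ref{lem:local}, the integral \(\Phi\) in \eqref{eq:contrastmean} converges absolutely, and \(\Phi_\delta(K)\to\Phi\) as \(\delta\downarrow0\). For the uniform law the corresponding integral is \(\log(u'(1-u'))-\log(u(1-u))\).

Depths are at most \(m\), so the complement of \(\Omega\cap\Omega'\) is negligible in \(L^2\). Apply Lemma~\ref{lem:local}, letting \(m\to\infty\) and then \(r\to\infty\) and \(\delta\downarrow0\). We obtain
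\[
 H_m-H_m^\circ\longrightarrow2\log\frac{f(x)}{f(x')}-\Phi-\log\frac{u(1-u)}{u'(1-u')}\qquad\text{in }L^2.
\]
Taking means and using \eqref{eq:uniform} proves \eqref{eq:contrastmean}. By \eqref{eq:hoeffding}, the \(U\)-statistic with kernel \(H_m-H_m^\circ\) has variance \(o(m/N)\), uniformly in \(N\ge m\). The variance statements therefore carry over from the uniform law.

For compact \(K\), use \eqref{eq:split} with a fixed \(T>\max(1,b-a)\). We have
\[
 \int_{x-T}^{x+T}v_K(x,t)\,dt=2\log T-\log\bigl((x-a)(b-x)\bigr)+\int_a^bv_K(x,t)\,dt.
\]
The same limits show that \(D(x;S_m)-D(u;S_m^\circ)\) converges in \(L^2\) to the constant
\[
 \log\frac{f(x)^2(x-a)(b-x)}{u(1-u)}-\int_a^bv_K(x,t)\,dt.
\]
The remaining claims follow from \eqref{eq:uniform} and \eqref{eq:hoeffding} as before.
\end{proof}

\subsection{Comparison with Jain et al.}

When \(K\) is an interval, the integral in \eqref{eq:mean} vanishes. The interior held-out formula of \citet{jain2026} thus holds almost everywhere without continuity and without upper or lower bounds on the density. When \(K\) has one gap \((l,r)\) to the right of \(x\), the integral is \(\log\frac{r-x}{l-x}-\frac{r-l}{r-x}\), which recovers the interior case of their Corollary 2. Formula \eqref{eq:mean} also covers nowhere dense supports of positive measure. The statements about contrasts cover unbounded laws, which their assumptions exclude.

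Differentiability of \(F\) at the query is not enough for Theorem~\ref{thm:density}. Take the uniform law on \([-1,1]\) with the intervals \((2^{-n},2^{-n}(1+n^{-1/2}))\), \(n\ge2\), removed. Then \(0<F'(0)<\infty\), while \(\int_{-1}^1v_K(0,t)\,dt=\sum_nh(\log(1+n^{-1/2}))=\infty\).

\section{The largest possible fluctuations}
\label{sec:worst}

Let \(X,X'\) be independent queries with law \(P\), independent of the pool. Their centered contrast is
\[
 Z_{N,m}=U_{N,m}(X)-U_{N,m}(X')-\mu_m(X)+\mu_m(X').
\]

\begin{theorem}
\label{thm:worst}
\emph{(a)} There is an absolute constant \(C\) such that, for every atomless \(P\) and all \(N\ge m\ge2\),
\[
 \int\Var\bigl(U_{N,m}(x)\bigr)\,dP(x)\le C\,\frac{m^2}N.
\]
For fixed \(P\) the left side is \(o(m^2/N)\) as \(m\to\infty\), uniformly in \(N\ge m\).

\emph{(b)} Let \(m\) run through any infinite set of integers, and let \(N_m\ge m\) and \(0<\varepsilon_m\to0\) be given. There is an atomless law with support \([0,1]\) for which
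\[
 \limsup_m\Pr\bigl(|Z_{N_m,m}|>\varepsilon_m\,m/\sqrt{N_m}\bigr)=1.
\]
Such laws form a residual set among the continuous distribution functions on \([0,1]\), with the uniform metric.
\end{theorem}

If \(\varepsilon_m\sqrt m\to\infty\), Theorem~\ref{thm:density} forces the laws in (b) to be purely singular.

\subsection{An upper bound through the largest depth}

Let \(T_m\le m\) be the supremum over \(x\) of \(D(x;S_m)\) and \(\Dins(x;S_m)\). The next lemma parallels Theorem 1 of \citet{addario2024}.

\begin{lemma}
\label{lem:height}
For every atomless \(P\), \(T_m/m\to0\) almost surely.
\end{lemma}

\begin{proof}
By interpolation it suffices to bound \eqref{eq:leaf} at an arbitrary training or inserted point \(z\). Given \(\eta>0\), choose \(r,R>0\) so that every interval of length \(2r\), and the complement of \([-R,R]\), has mass at most \(\eta\). By the Glivenko--Cantelli theorem, for all large \(m\) and all \(z\), at most \(3\eta m\) observations are within \(r\) of \(z\) or outside \([-R,R]\). Each summand whose far end is such an observation is at most one. The other summands have denominators above \(r\), and all but one of their gaps lie in \([-R,R]\). Hence \(T_m\le3\eta m+2R/r+1\).
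\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}(a)]
By \eqref{eq:increment}, deleting \(X_i\) lowers \(\Dins(x;S_m)\) by an amount between zero and the summand of \eqref{eq:leaf} with far end \(X_i\). These amounts are at most one, so their squares sum to at most \(\Dins(x;S_m)\). The Efron--Stein inequality bounds the variance by the expected sum of these squares \citep[Theorem 3.1]{boucheron2013}. Thus \(\Var\Dins(x;S_m)\le\E T_m\). On a gap \(G\) we have \(\iota^2\le T_m(1+B(G))\). With \(Y_m=\sum_GP(G)B(G)\), it follows that
\begin{equation}
 \int\Var\bigl(D(x;S_m)\bigr)\,dP(x)\le2\,\E\bigl[T_m(2+Y_m)\bigr].
 \label{eq:kernelvar}
\end{equation}
A gap containing exactly \(t\) whole cells has mass at most \((t+2)/m\). For any integer \(t_0\ge1\), Lemma~\ref{lem:weights} gives
\[
 Y_m\le2(t_0+1)+\sum_{t\ge t_0}\frac{t+2}m\sum_{\#J=t}B_J(S_m).
\]
By Lemma~\ref{lem:empty}, the last sum has mean at most \(22\sum_{t\ge t_0}(t+2)t^3e^{-t}\). The variables \(Y_m\) are therefore uniformly integrable over all \(m\) and \(P\). So \eqref{eq:kernelvar} is at most \(Cm\), and for fixed \(P\) it is \(o(m)\) by Lemma~\ref{lem:height}. Now apply \eqref{eq:hoeffding}.
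\end{proof}

\subsection{Laws under which depth counts observations}

Fix \(0<c_1<\cdots<c_k<1\). For large \(T\), define an atomless law \(P_T\) on \([0,1]\) by
\[
 q_T\Bigl(\frac{j-1+s}k\Bigr)=c_j+e^{-T(2-s)},\qquad 1\le j\le k,\quad0<s\le1.
\]
It has \(k\) short components of equal mass. Within each, the cuts tend to remove one observation at a time. Path-like trees also underlie the PATRICIA examples of \citet{addario2024}. Call the intervals \(((j-1)/k,j/k]\) \emph{blocks}. For \(u\in(0,1)\), let \(A_u\) be the part of its block to the right of \(u\).

\begin{lemma}
\label{lem:count}
Fix \(m\) and \(u\). As \(T\to\infty\), the depth of \(q_T(u)\) in \(\{q_T(\xi_i):i\le m\}\) converges almost surely to \(\sum_{i\le m}\one_{A_u}(\xi_i)+\zeta\). Here \(\zeta\) is symmetric in \(\xi_1,\ldots,\xi_m\), and \(\E\zeta^2\le C_k\) for all \(m\) and \(u\).
\end{lemma}

\begin{proof}
The distance between two points of component \(j\) is asymptotic to the larger of their offsets from \(c_j\). The ratio of two distinct offsets tends to zero or infinity. Distances between components tend to positive limits. All summands in \eqref{eq:leaf} and all interpolation weights therefore converge.

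Suppose the block of \(u\) contains an observation. In the limit, all interpolation weight goes to one anchor \(z\) in the query's component. This is the left anchor if that lies in the component, and the right anchor otherwise. Each gap of the component to the right of \(z\) contributes one to the limiting depth of \(z\). The gaps of the component to its left contribute at most one in total. Gaps inside other components contribute zero, and gaps between components contribute at most \(k-1\). The numbers of observations in the component to the right of \(z\) and of the query are equal, or the second is larger by one. Hence \(|\zeta|\le k\). The block is empty with probability \((1-1/k)^m\), and in that case \(|\zeta|\le m\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}(b)]
The continuous nondecreasing functions on \([0,1]\) with \(F(0)=0\) and \(F(1)=1\) form a complete metric space. Realize the queries as \(q(u),q(u')\) with independent uniform \(u,u'\). Let \(\mathcal O_n\) be the set of \(F\) such that, for some \(m\ge n\) in the given set,
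\begin{equation}
 \Pr\bigl(|Z_{N_m,m}|>\varepsilon_m\,m/\sqrt{N_m}\bigr)>1-1/n.
 \label{eq:open}
\end{equation}
Uniform convergence of distribution functions implies convergence of their quantile functions outside a countable set. For fixed \(m\), the depth is bounded, and it is continuous in the query and the distinct sample points. Thus \(Z_{N_m,m}\) converges almost surely along any convergent sequence of \(F\). By Fatou's lemma the left side of \eqref{eq:open} is lower semicontinuous, and \(\mathcal O_n\) is open.

To show that it is dense, take any \(F_0\) and \(k\), and choose \(c_j\) with \(F_0(c_j)=(j-\frac12)/k\). For large \(T\), the distribution function of \(P_T\) is within \(2/k\) of \(F_0\). By Lemma~\ref{lem:count}, \(Z_{N,m}\) has an almost sure limit \(Z^\infty_{N,m}\) as \(T\to\infty\), and
\[
 \frac{\sqrt N}m\,Z^\infty_{N,m}=\frac1{\sqrt N}\sum_{i\le N}\bigl[\one_{A_u}(\xi_i)-\one_{A_{u'}}(\xi_i)-|A_u|+|A_{u'}|\bigr]+\zeta'.
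\]
By \eqref{eq:hoeffding}, \(\E\zeta'^2\le4C_k/m\). For almost every \((u,u')\) the summands have positive variance. The central limit theorem, applied conditionally on \((u,u')\), gives
\[
 \Pr\bigl(|Z^\infty_{N_m,m}|>\varepsilon_m\,m/\sqrt{N_m}\bigr)\longrightarrow1.
\]
Fix \(m\ge n\) for which this probability exceeds \(1-1/n\). By Fatou's lemma, \eqref{eq:open} holds under \(P_T\) for large \(T\). Since \(k\) was arbitrary, \(\mathcal O_n\) is dense.

For rational \(0\le s<t\le1\), the set \(\{F:F(s)<F(t)\}\) is also open and dense, by mixing with the uniform law. Baire's theorem shows that the intersection of all these sets and all \(\mathcal O_n\) is residual and nonempty. Each of its members has the stated properties.
\end{proof}

For \(k=1\), the law \(P_T\) has a smooth positive density on a compact interval. Letting \(T\to\infty\) with \(m\) and \(N\) fixed shows that the uniform bound in (a) has the right order even within the class of \citet{jain2026}. In the same limit the depth at the right endpoint of the support tends to the constant one. The exceptional set of queries in Theorem~\ref{thm:lower} therefore cannot be removed.

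\subsection{Thresholds for the subsample size}

\begin{corollary}
\label{cor:thresholds}
Let \(m\to\infty\) with \(N=N_m\ge m\).
\begin{enumerate}
\item If \(m/N\to0\), then \(Z_{N,m}\to0\) in probability for every absolutely continuous law. Otherwise this convergence holds for no atomless law.
\item The convergence holds for every atomless law if and only if \(m^2/N\) is bounded.
\end{enumerate}
\end{corollary}

\begin{proof}
Under an absolutely continuous law, \(X\) and \(X'\) are almost surely distinct points of \(\mathcal R\). If \(m/N\to0\), Theorem~\ref{thm:density} and Chebyshev's inequality give convergence conditionally on the queries, and hence unconditionally. If \(m/N\ge\eta>0\) along a subsequence, Theorem~\ref{thm:lower} with \(\varepsilon=1/2\) gives \(\Pr(|Z_{N,m}|>c\sqrt\eta)\ge c/2\) for all large \(m\) in it. When \(m^2/N\) is bounded, Theorem~\ref{thm:worst}(a) gives \(\E Z_{N,m}^2\to0\). When it is unbounded, apply Theorem~\ref{thm:worst}(b) with \(\varepsilon_m=\sqrt N/m\) along a subsequence where this tends to zero.
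\end{proof}

\section{Discussion and limitations}

The two sides of the rate \(m/N\) need different assumptions. The lower bound holds for every atomless law. The upper bound for contrasts holds almost everywhere under any density, and without a density it can fail by any factor \(o(m)\).

Our statements concern queries that are typical for the data law, so they do not cover a fixed query outside the support. The constant in Theorem~\ref{thm:lower} is \(\exp(-O(\varepsilon^{-2}))\), which is too small to guide a numerical choice of \(m\), and we do not know its best dependence on \(\varepsilon\). The laws in Theorem~\ref{thm:worst}(b) have large fluctuations along a subsequence of sample sizes. Finally, all the proofs rest on the spacing formula \eqref{eq:leaf}, and they make no claim about trees with a height limit or with several features.

\end{document}
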